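# When bundling licensed and unlicensed wireless service turns price competition into quantity competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of unlicensed spectrum give conflicting predictions. Service providers (SPs) that compete in prices earn nothing on the open band, while SPs that compete in quantities earn a positive margin. We show that bundling connects the two models. Any number of SPs, all holding licenses of possibly different sizes, first commit to the fraction of their traffic that uses the unlicensed band and then compete in prices. The fractions are chosen in pure strategies, and prices may be mixed. Suppose that licensed bands have hard capacities, and that either the inverse demand is constant or it is concave and the licenses are small and in fixed proportions. Then a subgame perfect equilibrium exists, and every such equilibrium gives exactly the Cournot outcome. This can fail if neither condition holds. With smooth but steep congestion on all bands, such as queueing delay, the Cournot outcome is a limit of approximate equilibria as the licenses shrink. With constant inverse demand, equilibria become socially optimal as the congestion on all bands approaches a hard capacity.

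## I. Introduction

Wireless service providers (SPs) carry much of their traffic on spectrum that they do not own. Whether competing SPs will overload such spectrum is a basic question in deciding which bands to license.

The answer has depended on how competition is modeled. Price competition on a shared band is studied in [2], [3]. In [3], the price of unlicensed service falls to zero, and congestion can consume the whole value of the band. In [4], the SPs are assumed to choose quantities, and the shared band keeps a positive price. Recent work still treats these as alternative assumptions [5]. SPs do announce prices, and no license limits their use of an open band, so it is not clear what would commit them to quantities there.

Wang and Berry [1] introduced a model in which an SP sells licensed and unlicensed access as one service. Its customers spend a fraction $\alpha$ of their time on the unlicensed band. They showed that this can raise both profit and welfare. In their analysis $\alpha$ is exogenous, chosen by one incumbent, or agreed on by symmetric incumbents. Their later model of LTE-U [6] also has one incumbent. They left open the extensive form game in which asymmetric SPs each choose their own $\alpha$ and price.

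In this paper we solve that game for two classes of markets with capacity-limited licensed bands. An SP with licensed capacity $B_i$ and fraction $\alpha_i$ can place at most $\alpha_iB_i/(1-\alpha_i)$ traffic on the unlicensed band. Its bundle is thus a self-imposed quota on a resource that it does not own. We show that these quotas lead to exactly the Cournot outcome, and that no other outcome is possible when the fractions are chosen in pure strategies. This holds for arbitrary licenses when the inverse demand is constant. It holds for any smooth concave inverse demand when the licenses are small and in fixed proportions. In particular, arbitrarily small licenses can sustain Cournot prices on a large open band.

We then consider the smooth congestion model of [1]. For steep congestion functions, including queueing delay, the Cournot outcome is a limit of approximate equilibria as the licenses shrink. For polynomial congestion it is not. With constant inverse demand and congestion approaching a hard capacity, bundling recovers the entire value of the unlicensed band, while unbundled access recovers none.

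Our results are in the spirit of Kreps and Scheinkman [7], who showed that capacity choice followed by price competition gives the Cournot outcome in a duopoly. Extensions to more firms appear in [8], [9], and related models in [10], [11]. With asymmetric costs the conclusion can fail [12]. We borrow from this literature the method of examining the highest and lowest prices of a mixed equilibrium, and Appendix A is an adaptation of it. Those results do not cover bundling. Here capacity is free, one choice sets both capacity and quality, and the rationing of customers depends on the congestion that all SPs create. With decreasing demand the services are differentiated, so there need not be a highest-priced SP that is served last. The main technical step, Lemma 6, supplies a substitute for this SP.

Section II gives the model. Section III treats price competition for fixed fractions, and Section IV lets the SPs choose them. Section V gives examples and Section VI concludes. The longer proofs are in the appendices.

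## II. System model

There are $M\ge2$ SPs. SP $i$ holds licensed bandwidth $B_i>0$, and $B_t=\sum_iB_i$. All SPs share an unlicensed band of bandwidth $W$. There are no entrants without licenses.

The inverse demand $P$ is concave, nonincreasing and continuously differentiable on $[0,\infty)$, with $P(0)=v>0$. The case $P\equiv v$ describes *homogeneous customers*, who share one valuation and are more numerous than the SPs can serve.

The congestion function $g$ is convex, strictly increasing and continuously differentiable on $[0,\bar y)$, where $\bar y\le\infty$. It satisfies $g(0)=0$, tends to infinity at $\bar y$, and is infinite from $\bar y$ on. We write
$$c(U)=g(U/W),\qquad F=P-c .$$
The function $F$ is concave and strictly decreasing. Let $Q_0$ be its zero.

SP $i$ chooses $\alpha_i\in[0,1]$ and a price $p_i\in[0,v]$. It serves a customer mass $x_i$ and earns $p_ix_i$. The total mass is $Q=\sum_ix_i$, and the unlicensed load is $U=\sum_i\alpha_ix_i$. Social welfare is the sum of the profits and the customer surplus $\int_0^Q(P(q)-P(Q))\,dq$.

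We use two models of the licensed bands. The *smooth model* is that of [1]. The delivered price of SP $i$ is
$$p_i+(1-\alpha_i)\,g\!\left(\frac{(1-\alpha_i)x_i}{B_i}\right)+\alpha_ic(U).$$
In a Wardrop equilibrium this is at least $P(Q)$, with equality if $x_i>0$.

In the *capacity-limited model*, licensed band $i$ carries up to $B_i$ traffic without congestion and cannot carry more. When it is full, its delay rises just enough to deter further customers. Define
$$k_i=\frac{B_i}{1-\alpha_i},\qquad u_i=\alpha_ik_i=k_i-B_i .$$
We call $k_i$ the *capacity* and $u_i$ the *quota* of SP $i$. Both are infinite if $\alpha_i=1$. Choosing $\alpha_i$ is the same as choosing $u_i\in[0,\infty]$. With $V_i=P(Q)-\alpha_ic(U)$, the Wardrop conditions are
$$0\le x_i\le k_i,\qquad x_i=k_i\ \text{ if }p_i<V_i,\qquad x_i=0\ \text{ if }p_i>V_i. \tag{1}$$
An SP with $x_i=k_i$ is *full*.

For fixed $\boldsymbol\alpha$, a *price equilibrium* is a measurable selection of Wardrop equilibria together with a mixed Nash equilibrium of the resulting price game. We write $\pi_i$ for the expected profit of SP $i$.

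Price equilibria exist in both models. Simon and Zame [13] show that if strategy spaces are compact metric and the payoff correspondence is bounded and upper hemicontinuous, with nonempty compact convex values, then some measurable selection has a mixed equilibrium. These hypotheses hold because Wardrop equilibria are the maximizers of a concave potential.

A *bundling equilibrium* is a subgame perfect equilibrium of the game in which the SPs simultaneously choose pure fractions $\alpha_i$, observe them, and play a price equilibrium. A *$\delta$-equilibrium* is defined in the same way, except that a change of $\alpha_i$ may gain up to $\delta$.

We compare bundling with two other forms of competition.

### A. Unbundled unlicensed access

Here each SP prices the two bands separately. In a pure equilibrium the unlicensed price is zero [3, Lemma 1]. With homogeneous customers, the unlicensed band then produces neither profit nor customer surplus.

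### B. Quantity competition

Here each SP fills its licensed band and chooses its unlicensed traffic $u_i\ge0$ directly. With $u_t=\sum_ju_j$, its profit is
$$\Pi_i(\mathbf u)=(B_i+u_i)P(B_t+u_t)-u_ic(u_t).$$
This is the open access game of [4], with an always available shared band and full, capacity-limited licensed bands. Let $R_i(\mathbf u_{-i})=\max_{u_i\ge0}\Pi_i(\mathbf u)$.

**Lemma 1.** *The quantity game has a unique pure equilibrium $\mathbf u^*$.*

*Proof.* The function $\Pi_i$ is concave in $u_i$. Hence a profile with $u_t>0$ is an equilibrium exactly when
$$u_i=\frac{[P(B_t+u_t)-c(u_t)+B_iP'(B_t+u_t)]^+}{c'(u_t)-P'(B_t+u_t)}\quad\text{for all }i. \tag{2}$$
The right side is continuous and nonincreasing in $u_t$, and it vanishes for $u_t\ge Q_0$. If some numerator is positive at $u_t=0$, then zero is not an equilibrium and the sum of (2) over $i$ has exactly one positive solution. Otherwise zero is the only equilibrium. ∎

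The *Cournot outcome* is
$$\alpha_i=\frac{u_i^*}{B_i+u_i^*},\qquad x_i=B_i+u_i^*,\qquad p_i=P(B_t+u_t^*)-\alpha_ic(u_t^*).$$
Define $q^*>0$ and $\mu^*>0$ by
$$F(Mq^*)+q^*F'(Mq^*)=0,\qquad \mu^*=F(Mq^*).$$
By (2), $u_i^*=q^*$ when $P\equiv v$, and $u_i^*\to q^*$ for general $P$ as $B_t\to0$.

## III. Price competition with fixed $\alpha$

This section concerns the capacity-limited model. Put $K_{-i}=\sum_{j\ne i}k_j$ and $U_{-i}=\sum_{j\ne i}u_j$. If these are finite and all rivals are full, SP $i$ can serve a mass $z$ at the price
$$\phi_i(z)=P(K_{-i}+z)-\alpha_ic(U_{-i}+\alpha_iz).$$
A price equilibrium *clears* if all capacities are finite and no SP $i$ prices above $\phi_i(k_i)$.

**Lemma 2.** *If all quotas are finite, every price equilibrium has $\pi_i\ge\Pi_i(\mathbf u)$, with equality if it clears. In a bundling equilibrium, $\pi_i\ge R_i(\mathbf u_{-i})$ whenever $K_{-i}<\infty$.*

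*Proof.* We always have $V_i\ge\phi_i(k_i)$, so SP $i$ is full at any lower price. Also $k_i\phi_i(k_i)=\Pi_i(\mathbf u)$. The last claim follows by applying the first after a change of quota. ∎

An SP that is not full wastes part of its license. The next lemma measures the cost of this waste.

**Lemma 3.** *If $K_{-i}<\infty$, $B_i\le z\le k_i$ and $\phi_i(z)\ge0$, then*
$$z\phi_i(z)\le R_i(\mathbf u_{-i})-B_i\left(1-\frac z{k_i}\right)c(U_{-i}+\alpha_iz).$$

*Proof.* The quota $z-B_i$ serves the same mass $z$. It lowers the unlicensed traffic of SP $i$ by $\alpha_iz-(z-B_i)=B_i(1-z/k_i)$, and it does not raise congestion. ∎

In a mixed equilibrium an SP may benefit when its rivals are not full. The following result says that, for at least one SP, this benefit does not cover the waste.

**Lemma 4.** *Consider a price equilibrium that does not clear. Some SP $j$ has $K_{-j}<\infty$ and $\pi_j<R_j(\mathbf u_{-j})$ in each of the following cases:*

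*(i) $P\equiv v$ and all profits are positive;*

*(ii) $B_i=\varepsilon b_i$ for fixed $b_i>0$, all profits exceed a fixed positive number, and $\varepsilon$ is small enough.*

## IV. Controllable $\alpha$

### A. Capacity-limited licensed bands

We now state the main result.

**Theorem 1.** *Consider the capacity-limited model with any $M\ge2$. Suppose that either*

*(i) $P\equiv v$, with arbitrary $B_1,\dots,B_M>0$; or*

*(ii) $B_i=\varepsilon b_i$ for arbitrary $b_1,\dots,b_M>0$, and $\varepsilon$ is below a positive threshold depending on $P,g,W$ and $\mathbf b$.*

*Then a bundling equilibrium exists, and every bundling equilibrium gives the Cournot outcome with probability one.*

In case (i) the SPs take equal shares of the unlicensed band, however unequal their licenses are. In case (ii) each profit tends to $q^*\mu^*>0$ as the licenses vanish, although SPs with no licenses would earn nothing.

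Uniqueness may be surprising, because capacity is free. In an ordinary capacity game with three or more firms, it is then an equilibrium for all to choose unlimited capacity and charge zero. With bundling, unused capacity leaves licensed spectrum idle, and this loss removes such equilibria.

Some restriction on demand or licenses is needed.

**Proposition 1.** *In the capacity-limited model, let $M=2$, $P(Q)=1-Q$, $g(y)=y$, $B_1=1/4$ and $B_2=W^2$. For small $W$, both $u_i^*$ are positive, but no bundling equilibrium gives the Cournot outcome.*

In this example the large SP gains by raising its quota, which induces its rival to serve fewer customers.

### B. Smooth congestion

Call $g$ *steep* if $g(\lambda y)/g(y)\to0$ as $y\to\bar y$, for every $\lambda\in(0,1)$. Every $g$ with $\bar y<\infty$ is steep, including the queueing delay $y/(1-y)$. So is $e^y-1$.

**Theorem 2.** *In the smooth model, let all $B_i\to0$, at arbitrary relative rates.*

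*(a) If $g$ is steep, there are $\delta$-equilibria with $\delta\to0$ in which $(p_i,x_i)\to(\mu^*,q^*)$ in probability for every $i$.*

*(b) If $\bar y=\infty$ and $g(2y)/g(y)$ is bounded for large $y$, then no sequence of fractions and price equilibria has this limit.*

Part (b) explains why the effect is absent from the linear examples of [1]. A small license is a credible quota only if overloading it is very costly.

### C. Social welfare gap

When the unlicensed band also behaves like a capacity, the commitment is enough for full efficiency.

**Theorem 3.** *In the smooth model, let $P\equiv v$ and fix any $M\ge2$, $W$ and $B_1,\dots,B_M$. Let $g_m$ be congestion functions with $g_m(y)\to0$ for $y<1$ and $g_m(y)\to\infty$ for $y>1$. Then there are $\delta_m$-equilibria with $\delta_m\to0$. Along every such sequence, expected social welfare and optimal social welfare both tend to $v(B_t+W)$.*

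Examples are $g_m(y)=y^m$ and $g_m(y)=y/(m(1-y))$. Pure equilibria with unbundled access give at most $vB_t+o(1)$ in the same markets.

For a fixed congestion function, Theorem 1 transfers efficiency bounds of the type known for Cournot markets [14], [15] to the bundling game.

**Corollary 1.** *The ratio of equilibrium to optimal social welfare is at least*
$$\min\left\{\frac{2M}{2M+1},\ \frac{4M}{(M+1)^2}\right\}$$
*in case (i) of Theorem 1. In case (ii) the same bound holds in the limit $\varepsilon\to0$.*

## V. Numerical results

First take the capacity-limited model with $P\equiv1$ and $g(y)=y^m$. By Theorem 1, the unlicensed congestion is $M/(M+m)$ for all license sizes. The unlicensed band yields the fraction
$$\frac{m+1}{m+M}\left(\frac{M(m+1)}{m+M}\right)^{1/m}$$
of its optimal contribution to welfare. With unbundled access this fraction is zero.

| | $M=2$ | $M=3$ | $M=5$ | $M=10$ |
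|---|---|---|---|---|
| $m=1$ | 0.89 | 0.75 | 0.56 | 0.33 |
| $m=4$ | 0.95 | 0.86 | 0.72 | 0.49 |
| $m=16$ | 0.98 | 0.95 | 0.88 | 0.74 |

Next take $P(Q)=1-Q$ and $g(y)=y$, and let $\varepsilon\to0$. The equilibrium customer mass tends to $\frac{M}{M+1}\cdot\frac{W}{W+1}$, and the optimal mass tends to $\frac W{W+2}$. These agree when $M=W+1$. At that point market power exactly offsets the congestion externality, as in [16]. For large $W$ the SPs serve too few customers, and a zero unlicensed price would give higher welfare.

## VI. Conclusion

We studied competing SPs that choose their own bundles before setting prices. With capacity-limited licenses, and either homogeneous customers or small licenses in fixed proportions, the unique outcome with pure bundling choices is that of quantity competition. This gives a price-setting foundation for Cournot models of open spectrum.

Several questions remain. We did not treat random choices of $\alpha$ or entrants without licenses, and the threshold in Theorem 1(ii) is not explicit. In the smooth model we proved the existence of approximate equilibria only, and Theorem 2 makes no uniqueness claim.

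## Appendix A. Proof of Lemma 4(i) and Theorem 1(i)

We first study an auxiliary market, which is also used for Theorems 2 and 3. It has a demand function $D$ on $(-\infty,v]$ and two constants $q,\tau$, in one of two forms:

- (I) $D=F^{-1}$ and $(q,\tau)=(q^*,\mu^*)$;
- (II) $D\equiv W$ and $(q,\tau)=(W/M,v)$.

In both forms,
$$D(\tau)=Mq,\qquad \sigma\,[D(\sigma)-(M-1)q]\le q\tau\quad\text{for }0\le\sigma\le v. \tag{3}$$

Seller $i$ has a capacity $u_i\in(0,\infty]$ and a bonus $a_i\ge0$. Put $\beta_i=a_i/u_i$. The seller posts a score $s_i\in[-\beta_i,v]$, sells $z_i\in[0,u_i]$, and earns $(s_i+\beta_i)z_i$. Sales obey the following rule.

**(M)** For some $\mu\le v$, we have $z_i=u_i$ if $s_i<\mu$ and $z_i=0$ if $s_i>\mu$. Moreover $\sum_iz_i\le D(\mu)$, with equality if $\mu<v$.

By (M), the sellers with score $\sigma$ together sell at most $[D(\sigma)-\sum_{j:s_j<\sigma}u_j]^+$. A seller $i$ that posts any score below $\sigma$ sells at least
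$$G_i(\sigma)=\min\Big\{u_i,\Big[D(\sigma)-\sum_{j\ne i:\,s_j<\sigma}u_j\Big]^+\Big\}.$$

A *weak equilibrium* is a random pair $(\mathbf s,\mathbf z)$ with independent scores that satisfies (M), together with numbers $\pi_i$ such that
$$\mathbb E[(s_i+\beta_i)z_i\mid s_i]=\pi_i\ \text{ a.s.},\qquad \pi_i\ge(\sigma+\beta_i)\,\mathbb E G_i(\sigma)\ \text{ for }\sigma\in(-\beta_i,v]. \tag{4}$$
A mixed equilibrium under any tie-breaking rule is a weak equilibrium. Let $\bar s$ be the largest score in any support.

**Lemma 5.** *Every weak equilibrium has the following properties.*

*(a) If all $\pi_i>0$, then either $D(\bar s)\ge u_t$, or some seller $i$ has*
$$z:=D(\bar s)-U_{-i}\in(0,u_i)\quad\text{and}\quad\pi_i\le(\bar s+\beta_i)z.$$

*(b) If there are $M$ sellers and all $u_i=q$, then $s_i=\tau$ and $z_i=q$ almost surely.*

*(c) If there are $M$ sellers and $u_j=q$ for $j\ne1$, then $\pi_1\le a_1+q\tau$.*

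*Proof.* (a) Suppose $D(\bar s)<u_t$, and let $\mathbb T$ be the set of sellers with an atom at $\bar s$.

Assume $|\mathbb T|\ge2$. For $i\in\mathbb T$ we have $z_i\le G_i(\bar s)$ when $s_i=\bar s$, and (4) forces equality almost surely. Put $Y=[D(\bar s)-\sum_{j\notin\mathbb T}u_j]^+$. Positive profits give $Y>0$, and then $Y<\sum_{i\in\mathbb T}u_i$. With positive probability all members of $\mathbb T$ post $\bar s$. They then sell $\sum_{i\in\mathbb T}\min\{u_i,Y\}>Y$, which contradicts (M).

So there is a seller $i$ whose support reaches $\bar s$ and whose rivals have no atom there. Take scores of $i$ that earn $\pi_i$ and equal or approach $\bar s$. The probability that some rival posts at least as much tends to zero. Hence $\pi_i\le(\bar s+\beta_i)[D(\bar s)-U_{-i}]^+$, which proves (a).

(b) We first show that $D(\bar s)\ge u_t$ whenever all $u_i\le q$. This is immediate in form (II). In form (I), (4) gives $\pi_i\ge u_i(F(u_t)+\beta_i)>0$. The function $z(F(U_{-i}+z)+\beta_i)$ is strictly increasing on $[0,u_i]$, because for $z<q$ its derivative exceeds $F(Mq)+qF'(Mq)=0$. This excludes the second alternative in (a).

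If all $u_i=q$, it follows that $\bar s\le\tau$. Since (4) gives $\pi_i\ge q(\tau+\beta_i)$, part (b) follows.

(c) Suppose $\pi_1>a_1+q\tau$. The lowest score $\underline s$ of seller 1 is then positive. Each rival can sell $q$ at a small positive score, so (a) applies.

If $D(\bar s)\ge u_t$, or if the seller in (a) is seller 1, then $\pi_1\le a_1+\bar s[D(\bar s)-(M-1)q]$. This contradicts (3).

Thus (a) selects some $j\ne1$. In this case $u_1$ is finite, and $u_1>q$ by the proof of (b). Put $d=q-z\in(0,q)$, so that $D(\bar s)=u_t-d$. By (3),
$$u_1\underline s\ge\pi_1-a_1>q\tau\ge\bar s(u_1-d).$$
Since $D(\underline s)\ge u_t-d\ge(M-1)q$, we have $G_j(\underline s)=q$. Therefore
$$\pi_j\ge a_j+q\underline s>a_j+\bar s\left(q-\frac{dq}{u_1}\right)>a_j+\bar sz\ge\pi_j,$$
a contradiction. ∎

Now let $P\equiv v$ in the capacity-limited model. An SP with $\alpha_i=0$ earns $vB_i$ and does not affect the others. For the remaining SPs, set
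$$s_i=\frac{p_i-(1-\alpha_i)v}{\alpha_i},\qquad z_i=\alpha_ix_i,\qquad a_i=vB_i. \tag{5}$$
Then $p_ix_i=(s_i+\beta_i)z_i$, and (1) becomes (M) in form (I), with $\mu=F(U)$.

The first alternative of Lemma 5(a) says that the price equilibrium clears. The second gives
$$\pi_i\le zF(U_{-i}+z)+vB_i\,z/u_i<zF(U_{-i}+z)+vB_i\le R_i(\mathbf u_{-i}).$$
This proves Lemma 4(i).

In a bundling equilibrium every SP earns at least $vB_i>0$, since it can choose $\alpha_i=0$. By Lemmas 2 and 4 the price equilibrium clears. Then $\Pi_i(\mathbf u)=\pi_i\ge R_i(\mathbf u_{-i})$ for all $i$, so $\mathbf u=\mathbf u^*$. Finally, $\pi_i=k_i\phi_i(k_i)>0$ forces $p_i=\phi_i(k_i)$ and $x_i=k_i$ almost surely.

For existence, take $u_i=q^*$ and any price equilibrium in each subgame. By Lemma 5(b), SP $i$ earns $vB_i+q^*\mu^*$. By Lemma 5(c), no positive quota earns more, and a zero quota earns $vB_i$. ∎

## Appendix B. Proof of Lemma 4(ii) and Theorem 1(ii)

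Each claim is proved by excluding a sequence of counterexamples with $\varepsilon\to0$, and we pass to subsequences freely. The letters $C$ and $\kappa$ denote positive constants that do not depend on $\varepsilon$ and may change from line to line. Write $\gamma_i=1-\alpha_i=B_i/k_i$.

### 1) Preliminaries

Every Wardrop equilibrium has $Q\le Q_0+o(1)$. Indeed, if an SP with $\gamma_i\le\sqrt\varepsilon$ has customers, then $P(Q)\ge(1-\sqrt\varepsilon)c(U)$, where $U\ge Q-B_t$. Otherwise $Q\le C\sqrt\varepsilon$.

We may therefore replace $P$ and $c$ by their tangent lines beyond a point slightly above $Q_0$. This changes neither the bundling game nor $\mathbf u^*$, and it makes both functions Lipschitz. An SP with $\alpha_i=0$ is full at the price $P(Q_0)/2>0$. Hence in a bundling equilibrium
$$\pi_i\ge\kappa\varepsilon. \tag{6}$$

Call $\mu=P(Q)-c(U)$ the *margin*. Then $V_i=\mu+\gamma_ic(U)\ge\mu\ge F(Q)$. We will use the following fact twice.

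**(U)** Suppose that, in a price equilibrium, $\pi_i$ and $Q_0-K_{-i}$ are bounded below by positive constants. Then $\pi_j\ge\kappa k_j$ for every $j\ne i$.

To prove it, note that the prices of SP $i$ are bounded away from zero and that $\gamma_i=O(\varepsilon)$. Let SP $j$ post a sufficiently small constant price $p$. If it is not full, then $\mu\le p$. Thus $V_i\le p+O(\varepsilon)$ and $x_i=0$. This gives $\mu\ge F(K_{-i})>p$, a contradiction.

Next we put different bundles on a common scale. Define $H$ by
$$H\big(P(B_t+U)-c(U)\big)=c(U)\quad(U\ge0),$$
and set $H=0$ on $[P(B_t),\infty)$. The function $H$ is nonnegative, nonincreasing and 1-Lipschitz. Let $L=Q-U\le B_t$ be the licensed load. Since $0\le P(Q)-P(B_t+U)\le C(B_t-L)$, every allocation within the capacities satisfies
$$0\le c(U)-H(\mu)\le C(B_t-L). \tag{7}$$
If $\gamma_i\le1/8$, define the *score* $s_i$ of the price $p_i$ by
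$$p_i=s_i+\gamma_iH(s_i).$$
The price increases with the score, with slope between $7/8$ and $1$.

### 2) An SP that gains little from the unused capacity of its rivals

For each $\varepsilon$, take a price equilibrium and a nonempty set $\mathbb L$ of SPs such that
$$\gamma:=\max\{\varepsilon,\max_{i\in\mathbb L}\gamma_i\}\to0 .$$
Let $\bar s$ be the highest score in the supports of the members of $\mathbb L$. For distinct members, put $e_{ij}=\min\{x_i,k_j-x_j\}$.

Let $h\in(0,1]$, which may depend on $\varepsilon$, be such that
$$B_t-L\le C\varepsilon h,\qquad e_{ij}\le Ch \tag{8}$$
in every Wardrop equilibrium where the members' scores are at most $\bar s$. The value $h=1$ always qualifies. Let $\Delta=C\varepsilon h$ be the resulting upper bound in (7), and set
$$w=8\gamma\Delta,\qquad r=2w\log(1/\varepsilon).$$
By (1) and (7), in these Wardrop equilibria every member satisfies
$$x_i<k_i\ \Rightarrow\ s_i\ge\mu,\qquad\quad x_i>0\ \Rightarrow\ s_i\le\mu+w. \tag{9}$$

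For $i\in\mathbb L$, let $K'$ and $U'$ be the total capacity and total quota of the other members. Let $\rho_i(p)$ be the largest $z\in[0,k_i]$ with
$$P(K'+z)-\alpha_ic(U'+\alpha_iz)\ge p .$$
Set $\rho_i(p)=0$ if there is no such $z$ or if $K'=\infty$.

**Lemma 6.** *Suppose that the members' support prices with scores at least $\bar s-2r$ are within a constant factor of one another. Then some $i\in\mathbb L$ has a support price $p$, with score at least $\bar s-r$, such that*
$$\pi_i\le p\,\rho_i(p)+o(\varepsilon h).$$

*Proof.* **Step 1.** We show that
$$x_i\le\rho_i(p_i)+2\sum_{j\in\mathbb L\setminus\{i\}}e_{ij}. \tag{10}$$
Let $S=\sum_je_{ij}$, and assume $z=x_i-2S>0$, since otherwise there is nothing to prove. Then $e_{ij}=k_j-x_j$ for all $j$. As $\alpha_i\ge1/2$, we get $K'+z\le Q$ and $U'+\alpha_iz\le U$. Since $p_i\le V_i$, it follows that $z\le\rho_i(p_i)$.

**Step 2.** Suppose member $j$ lowers its price, and mark the new Wardrop equilibrium with tildes. Monotonicity of $P$ and $c$ gives
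$$\sum_{n=1}^M(\tilde x_n-x_n)(\tilde V_n-V_n)=(\tilde Q-Q)\big(P(\tilde Q)-P(Q)\big)-(\tilde U-U)\big(c(\tilde U)-c(U)\big)\le0. \tag{11}$$
By (1), each term with $n\ne j$ is nonnegative. If $\tilde x_j<x_j$, then $\tilde V_j\le\tilde p_j<p_j\le V_j$, and the remaining term would be positive. Hence $\tilde x_j\ge x_j$.

We claim that if the new score is below $s_i-2w$ for another member $i$, then
$$\tilde x_j-x_j\ge e_{ij}/2. \tag{12}$$
We may assume $x_i>0$ and $\tilde x_j<k_j$. By (9), $\tilde\mu<s_i-2w\le\mu-w$. Thus $\tilde x_i=0$ and $\zeta:=\mu-\tilde\mu>w$.

By (7), $|c(\tilde U)-c(U)|\le\zeta+\Delta$. Since $\gamma(\zeta+\Delta)\le\zeta/4$, every member $n$ has $V_n-\tilde V_n\in[3\zeta/4,5\zeta/4]$. Keeping only the terms $i$ and $j$ in (11) gives $\tilde x_j-x_j\ge\frac35x_i$. This proves (12).

**Step 3.** If $e_{ij}>0$, then $s_j\ge s_i-w$ by (9). For integers $l\ge0$, let $A_l$ be the event
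$$(l-1)w\le s_j-s_i<lw .$$
Let SP $j$ lower an optimal score by $(l+2)w$. Its price falls by at most $(l+2)w$. Its customer mass is bounded, never falls, and rises by at least $e_{ij}/2$ on $A_l$. The deviation is not profitable, so almost surely
$$p_j\,\mathbb E[e_{ij}\mathbf 1_{A_l}\mid p_j]\le C(l+2)w. \tag{13}$$
If the lowered price would be negative, then $p_j<(l+2)w$ and (13) holds directly.

Let $f(s)=\exp((s-\bar s)/w)$. On $A_l$ we have $f(s_i)\le\exp(1-l)f(s_j)$. Multiplying (13) by $\exp(1-l)f(s_j)$, taking expectations and summing over $l$ gives
$$\mathbb E[f(s_i)\,p_j\,e_{ij}]\le Cw\,\mathbb Ef(s_j). \tag{14}$$

**Step 4.** Suppose first that $\sum_{j\in\mathbb L}\Pr(s_j\ge\bar s-2w)\le\varepsilon^2$. Choose a member $i$ with an optimal support price of score at least $\bar s-w$. At this price $\mathbb Ee_{ij}\le C\varepsilon^2h$, by (8) and (9). The lemma then follows from (10).

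Otherwise, put
$$Z=\sum_{i\in\mathbb L}\mathbb E\big[f(s_i)\mathbf 1\{s_i\ge\bar s-r\}\big]\ge\exp(-2)\,\varepsilon^2 .$$
Since $f(\bar s-r)=\varepsilon^2$, we have $\sum_{j\in\mathbb L}\mathbb Ef(s_j)\le Z+M\varepsilon^2\le CZ$. When $s_i\ge\bar s-r$ and $e_{ij}>0$, the hypothesis gives $p_i\le Cp_j$. Using $\mathbb E[p_ix_i\mid p_i]=\pi_i$, (10) and (14), we obtain
$$\sum_{i\in\mathbb L}\mathbb E\Big[f(s_i)\mathbf 1\{s_i\ge\bar s-r\}\big(\pi_i-p_i\rho_i(p_i)\big)\Big]\le CwZ .$$
So some member and some support price in this range satisfy $\pi_i-p\rho_i(p)\le Cw=o(\varepsilon h)$. ∎

### 3) Proof of Lemma 4(ii)

All profits are at least $\kappa$. Hence capacities and support prices are bounded away from zero, and $\gamma_i=O(\varepsilon)$. Let $\mathbb L$ contain all SPs.

Put $\mu^c=P(B_t+u_t)-c(u_t)$, with $\mu^c=-\infty$ if $u_t=\infty$. For finite $u_t$, this is the score of each clearing price $\phi_i(k_i)$. The equilibrium does not clear, so
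$$h:=\min\{1,\bar s-\mu^c\}>0 .$$

We check (8) when $h<1$. Consider a Wardrop equilibrium with scores at most $\bar s$ and with $S=\sum_i(k_i-x_i)>0$. The first implication in (9) does not depend on $h$, and it gives $\mu\le\bar s$. By convexity of $c$,
$$h\ge\mu-\mu^c\ge c(u_t)-c(U)\ge(u_t-U)\frac{c(u_t)}{u_t}\ge\kappa S .$$
Since $e_{ij}\le S$ and $B_t-L=\sum_i\gamma_i(k_i-x_i)$, condition (8) holds.

Lemma 6 now gives an SP $j$ and a price $p$. Put $z=\rho_j(p)$ and $d=k_j-z$. Since $\pi_j\ge\kappa$, we have $K_{-j}<\infty$, $\phi_j(z)\ge p$, and
$$\kappa\le z\le C,\qquad \pi_j\le z\phi_j(z)+o(\varepsilon h),\qquad d\ge\kappa h. \tag{15}$$
The last inequality is trivial if $k_j=\infty$. Otherwise it follows from
$$Cd\ge\phi_j(z)-\phi_j(k_j)\ge\tfrac78(\bar s-r-\mu^c)\ge h/2,$$
where we used $r=o(h)$.

By (15), $1-z/k_j\ge\kappa h$. Lemma 3 then gives $z\phi_j(z)\le R_j-\kappa\varepsilon h$, so $\pi_j<R_j$. ∎

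### 4) Uniqueness

Take a sequence of bundling equilibria. We may assume that each $k_i$ converges in $[0,\infty]$ and that SP 1 has the largest capacity.

**Step 1: $\lim K_{-1}<Q_0$.** Suppose not. Then $k_1\ge\kappa$, and $K_{-i}\ge Q_0-o(1)$ for every $i$.

Start with $\mathbb L=\{i:\lim k_i>0\}$, and put $\lambda=\max\{\varepsilon,\bar s\}$. If $\lambda\to0$ and a nonmember has $\gamma_n=O(\lambda)$ along a subsequence, add it to $\mathbb L$ and recompute $\lambda$. This does not decrease $\lambda$, so it preserves $\gamma\to0$ and $\gamma=O(\lambda)$. After at most $M$ additions we reach one of the two cases below. In both we use $h=1$, so that $r=o(\lambda)$.

*Case A: $\lambda\ge\kappa$.* Prices with scores at least $\bar s-2r$ are bounded away from zero, so Lemma 6 applies. Nonmembers have vanishing capacity, so $K'\ge Q_0-o(1)$. Since $U'\ge K'-B_t$ and $\alpha_i\to1$, we have $\rho_i(p)=0$ at such prices. Thus $\pi_i=o(\varepsilon)$, contradicting (6).

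*Case B: $\lambda\to0$ and $\gamma_n/\lambda\to\infty$ for every nonmember.* The total capacity $\theta$ of the nonmembers is then $o(\varepsilon/\lambda)$.

The members' support prices are at most $\bar s+C\gamma\le C\lambda$. They are at least $\kappa\varepsilon$ by (6), and they are at least their scores. Those with scores at least $\bar s-2r$ are therefore at least $\kappa\lambda$, and Lemma 6 applies.

For the resulting $i$ and $p$, (6) gives $\rho_i(p)\ge\kappa\varepsilon/\lambda$. In particular $K_{-i}<\infty$. Put $z=\rho_i(p)-2\theta$. Then $z\ge B_i$. Also $\phi_i(z)\ge p$, because removing the mass $2\theta$ offsets the nonmembers in both the total and the unlicensed load. Since $p\theta=o(\varepsilon)$ and $U_{-i}\ge Q_0-o(1)$, Lemmas 2 and 3 give
$$R_i\le\pi_i\le z\phi_i(z)+o(\varepsilon)\le R_i-\kappa\varepsilon\left(1-\frac z{k_i}\right)+o(\varepsilon).$$
Thus $z/k_i\to1$. From $\phi_i(z)\ge0$ we get $K_{-i}+z\le Q_0+o(1)$, so the total capacity is at most $Q_0+o(1)$. This contradicts $K_{-1}+k_1\ge Q_0+\kappa$.

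**Step 2: all profits are at least $\kappa$.** By Step 1, $K_{-1}\le Q_0-2\xi$ for a constant $\xi>0$. If $k_1\to0$, all profits vanish while $R_i\ge\kappa$, contradicting Lemma 2. So $k_1\ge\kappa$.

Consider the equilibrium subgame, or one in which a single SP $j\ne1$ changes its capacity to $\xi$. In either subgame $K_{-1}\le Q_0-\xi$. At the price $F(Q_0-\xi/2)$, either SP 1 is full or $Q\ge Q_0-\xi/2$. It therefore serves at least $\min\{k_1,\xi/2\}$ and earns at least $\kappa$. By (U), the deviating SP $j$ also earns at least $\kappa$, so it must earn that much in equilibrium.

**Step 3.** By Lemmas 2 and 4(ii), the price equilibrium clears. As in Appendix A, this forces the Cournot outcome. ∎

### 5) Existence

The SPs choose $\mathbf u^*$, which is positive for small $\varepsilon$. Write $k_i^*=B_i+u_i^*$.

**Subgames with $\mathbf u\le\mathbf u^*$.** Let every SP post $\phi_i(k_i)$ and be full. After a unilateral price increase, select the Wardrop equilibrium in which the rivals remain full. The function $z\phi_i(z)$ is concave, and its derivative at $k_i$ is
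$$P+k_iP'-\alpha_i(c+u_ic')\ \ge\ \frac{\partial\Pi_i}{\partial u_i}(\mathbf u)\ \ge\ \frac{\partial\Pi_i}{\partial u_i}(\mathbf u^*)=0 .$$
So these prices are nonnegative and form a price equilibrium with profits $\Pi_i(\mathbf u)$. No SP gains by reducing its quota.

**Upward deviations.** In all other subgames choose any price equilibrium. Suppose that, along a sequence $\varepsilon\to0$, some SP, say SP 1, chooses $u_1>u_1^*$ and earns $\pi_1>R_1:=\Pi_1(\mathbf u^*)$.

By (U), all profits are at least $\kappa$. By Lemma 2 the price equilibrium does not clear. Part 3) gives $j,z,d$ satisfying (15), with $\pi_j<R_j$. Hence $j\ne1$ and $k_1\le C$. Note that $h\le Cd$ and $w=O(\varepsilon^2d)$. Since $d\le k_j^*-\kappa$ and both $k_j^*$ and $u_1^*$ tend to $q^*$, we also have $d<u_1$.

Let $\mu_0$ and $c_0$ be the margin and the unlicensed congestion when SP $j$ serves $z$ and all others are full. Then $\phi_j(z)=\mu_0+\gamma_jc_0$, and $\mu_0,c_0\ge\kappa$. Let
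$$T_i(s)=k_is+B_iH(s),$$
which is the profit of a full SP with score $s$. By (7), $c_0-H(\mu_0)\le C\varepsilon d$. So (15) gives
$$\pi_j\le T_j(\mu_0)-d(\mu_0+\gamma_jc_0)+o(\varepsilon d). \tag{16}$$

In the quantity game, SP 1 could choose $u_1-d$. This gives the same total mass as the allocation above, and no more congestion. Thus
$$\pi_1>R_1\ge(k_1-d)\mu_0+B_1c_0\ge T_1(\mu_0)-d\mu_0 .$$
Define $\hat s<\mu_0$ by
$$T_1(\mu_0)-T_1(\hat s)=d\mu_0. \tag{17}$$
Every score in the support of SP 1 exceeds $\hat s$.

Let SP $j$ post the score $\hat s-w$. If it were not full, (9) would give a margin of at most $\hat s-w$, and then $x_1=0$. But $x_1=0$ and $d<u_1$ imply a margin of at least $\mu_0$. So SP $j$ is full, and
$$\pi_j\ge T_j(\hat s-w)\ge T_j(\hat s)-o(\varepsilon d).$$
This bound is trivial if the price in question is negative. Combining it with (16) and $\gamma_j\ge\kappa\varepsilon$ gives
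$$T_j(\mu_0)-T_j(\hat s)\ge d\mu_0(1+\kappa\varepsilon). \tag{18}$$

Put $\eta=(H(\hat s)-H(\mu_0))/(\mu_0-\hat s)\in[0,1]$. Then $T_i(\mu_0)-T_i(\hat s)=(\mu_0-\hat s)(k_i-\eta B_i)$. Dividing (18) by (17) yields
$$k_j^*-\eta B_j\ge k_1-\eta B_1+\kappa\varepsilon .$$
By (2), the quantity $k_i^*-\eta^*B_i$ is the same for all $i$, where
$$\eta^*=\frac{c'(u_t^*)}{c'(u_t^*)-P'(B_t+u_t^*)} .$$
Therefore
$$(k_1-k_1^*)+\kappa\varepsilon\le(\eta^*-\eta)(B_j-B_1)\le C\varepsilon\,|\eta-\eta^*|. \tag{19}$$

In particular $k_1\to q^*$. Lemma 2 and (15) now give
$$q^*\mu^*-o(1)\le\pi_j\le zF\big((M-1)q^*+z\big)+o(1).$$
The function of $z$ on the right has its unique maximum at $q^*$, so $d\to0$. Hence $\mu_0$ and $\hat s$ both tend to $\mu^*$. By the mean value theorem, $\eta=c'(U)/(c'(U)-P'(B_t+U))$ for some $U\to Mq^*$. Thus $\eta-\eta^*\to0$, which contradicts (19). ∎

## Appendix C. Proof of Proposition 1

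Let $W\to0$. By (2), $u_1^*/W\to1/12$ and $u_2^*/W\to1/3$. Suppose SP 1 is full with quota $aW$, the unlicensed load is $AW$, and SP 1 charges $V_1$. Its profit is then
$$\tfrac3{16}+W\left(a\left(\tfrac34-A\right)-\tfrac A4\right)+O(W^2). \tag{20}$$
At the Cournot outcome, the coefficient of $W$ tends to $-11/144$.

Let SP 1 deviate to $u_1=W/4$, and take any price equilibrium. By Lemma 2, $\pi_1\ge3/16-o(1)$. Each of its support prices satisfies $\pi_1\le p_1\min\{k_1,1-p_1\}$, so these prices tend uniformly to $3/4$.

For any $p_1=3/4+o(1)$, conditions (1) give $x_1=1/4+o(1)$. They also give
$$x_2/W=\min\{\tfrac13,[\tfrac12-p_2]^+\}+o(1),$$
uniformly in $p_2$. Hence the support prices of SP 2 tend to $1/4$, and at these prices $x_2/W\to1/4$.

Fix a small $\delta>0$, put $z=(1/4+\delta)W$, and let SP 1 post $P(k_1+z)-\alpha_1c(u_1+z)$. This price is $3/4+o(1)$, so $x_2<z$ and SP 1 is full. Its profit is (20) with $a=1/4$ and $A=1/2+\delta$. The coefficient of $W$ is $-9/144-\delta/2$, so the deviation is profitable. ∎

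## Appendix D. Proof of Theorem 2

We use the following limit argument here and in Appendix E. Consider a sequence of price equilibria written in bounded variables $(\mathbf s,\mathbf z)$. Suppose that:

- $s_i$ is an increasing affine function of $p_i$, with range converging to $[-\beta_i,v]$;
- profits equal $(s_i+\beta_i)z_i+o(1)$;
- every limit of Wardrop equilibria satisfies (M).

Then, along a subsequence, the laws and profits converge to those of a weak equilibrium. Independence and (M) pass to the limit. The equality in (4) follows by testing against continuous functions of $s_i$. For the inequality, realize the rivals' scores so that they converge almost surely, and let SP $i$ post a fixed score just below $\sigma$. By (M), the lower limit of its sales is at least $G_i(\sigma)$, and Fatou's lemma applies.

**(a)** Define $y_i$ by $B_iy_ig(y_i)=1$, so that $y_i\to\bar y$. For any $\alpha_i$, put $\hat k_i=B_iy_i/(1-\alpha_i)$. The licensed term in the delivered price is
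$$\ell_i(x)=\frac{g(y_ix/\hat k_i)}{\hat k_i\,g(y_i)},$$
and it is zero when $\alpha_i=1$.

Suppose $\hat k_i\to k\in(0,\infty]$. Then $\alpha_i\to1$. By steepness, $\ell_i(x)\to0$ for $x<k$ and $\ell_i(x)\to\infty$ for $x>k$. If this holds for every SP, then limits of Wardrop equilibria satisfy (M) in form (I). Here $s_i=p_i$, $z_i=x_i$, $a_i=0$, and the capacities are $\lim\hat k_i$.

If instead $\hat k_i\to0$, convexity gives $\ell_i(x)\ge x/\hat k_i^2$ for $x\ge\hat k_i$. The profit of SP $i$ then vanishes.

Choose $\alpha_i=1-B_iy_i/q^*$, and take any price equilibrium in each subgame. By Lemma 5(b), $(p_i,x_i)\to(\mu^*,q^*)$ in probability. By Lemma 5(c) and the preceding paragraph, any sequence of unilateral deviations has limiting profit at most $q^*\mu^*$. So the largest gain from a deviation tends to zero.

**(b)** Suppose that $(p_i,x_i)\to(\mu^*,q^*)$ in probability for all $i$, and again let $\ell_i$ be the licensed term. When $x_i>0$ we have $\ell_i(x_i)\le v$. Since $B_i\to0$, this forces $\alpha_i\to1$. The Wardrop equality then gives $\ell_i(x_i)\to F(Mq^*)-\mu^*=0$ in probability, and so $\ell_i(q^*/2)\to0$.

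The growth condition gives $\ell_i(2x)\le C\ell_i(x)+C(1-\alpha_i)$. Thus $\ell_i\to0$ on bounded sets. The limit is a weak equilibrium with positive profits in which all capacities are infinite. This contradicts Lemma 5(a). ∎

## Appendix E. Proof of Theorem 3

Take any sequence of fractions and price equilibria, and pass to a subsequence on which the fractions converge. Let $u_i=\alpha_iB_i/(1-\alpha_i)\in[0,\infty]$ be evaluated at the limit.

If $u_i<\infty$, the licensed load of SP $i$ is at most $B_i+o(1)$. In particular, an SP with $u_i=0$ has vanishing unlicensed traffic and earns at most $vB_i+o(1)$. For the other SPs use the variables (5).

The unlicensed congestion is bounded. Indeed, either an SP with $u_i>0$ has customers, which bounds it by $v/\alpha_i$, or $U=o(1)$. Hence $U\le W+o(1)$, and the congestion vanishes if $\lim U<W$. The licensed term of SP $i$ vanishes if $\lim z_i<u_i$. So limits of Wardrop equilibria satisfy (M) in form (II), with $\mu$ equal to $v$ minus the limiting congestion. The limit argument of Appendix D applies.

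Lemma 5(b) and (c) now show that the quotas $u_i=W/M$ give $\delta_m$-equilibria with $\delta_m\to0$.

Next take any sequence of $\delta_m$-equilibria with $\delta_m\to0$. SP $i$ can choose the quota zero, or any quota below $W-U_{-i}$, and post a price just under $v$. Its unlicensed congestion term then vanishes, so its licensed load tends to $B_i$. The limiting profits therefore satisfy
$$\pi_i\ge v\big(B_i+[W-U_{-i}]^+\big).$$
The second alternative of Lemma 5(a) would give $\pi_i<v(B_i+W-U_{-i})$. So $u_t\le W$, and
$$\sum_i\pi_i\ge vB_t+v\big(MW-(M-1)u_t\big)\ge v(B_t+W).$$
The optimal welfare is $(B_t+W)\max_yy\,(v-g_m(y))$, which tends to $v(B_t+W)$. It bounds the equilibrium welfare from above, and the theorem follows. ∎

## Appendix F. Proof of Corollary 1

Let $S(Q)=\int_0^QP(q)\,dq-Qc(Q)$ and $Q^*=Mq^*$. In case (i), equilibrium and optimal welfare are $vB_t+S(Q^*)$ and $vB_t+\max S$. In case (ii) they tend to $S(Q^*)$ and $\max S$. It suffices to bound $S(Q^*)/\max S$.

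Put $a=-P'(Q^*)$ and $b=c'(Q^*)$. Then $M\mu^*=Q^*(a+b)$ and $S(Q^*)\ge Q^*\mu^*$.

For $y\ge0$, the tangent bounds on $P$ and $c$ give
$$S(Q^*+y)-S(Q^*)\le\mu^*y-\frac{a+b}2\,y^2\le\frac{Q^*\mu^*}{2M}.$$
For $0\le y\le Q^*$, monotonicity of $P$ and the tangent bound on $c$ give
$$S(Q^*-y)-S(Q^*)\le(Q^*b-\mu^*)y-by^2\le\frac{(M-1)^2}{4M}\,Q^*\mu^*,$$
where the last step uses $Q^*b\le M\mu^*$. These two bounds give the two terms in the minimum. ∎
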